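\documentclass[10pt]{article}

\usepackage{charter}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{cite}
\usepackage{enumitem}

\def\defn{\,\triangleq\,}
\def\sgn{\mathsf{sgn}}
\def\prox{\mathsf{prox}}
\def\signSGD{\mathsf{signSGD}}
\def\signProx{\mathsf{signProx}}
\def\xbm{{\bm{x}}}
\def\ybm{{\bm{y}}}
\def\gbm{{\bm{g}}}
\def\sbm{{\bm{s}}}
\def\Lbm{{\bm{L}}}
\def\Dbm{{\bm{D}}}
\def\thetabm{{\bm{\theta}}}
\def\sigmabm{{\bm{\sigma}}}
\def\Psf{\mathsf{P}}
\def\Gsf{\mathsf{G}}
\def\Hsf{\mathsf{H}}
\def\Isf{\mathsf{I}}
\def\Tsf{\mathsf{T}}
\def\Gsfhat{\widehat{\mathsf{G}}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\Large \textsf{signProx} as \textsf{signSGD}: A Short Convergence Proof for\\ One-Bit Proximal Optimization}
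\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sign-based methods lower the communication cost of stochastic optimization by sending one bit per coordinate. Xu and Kamilov introduced a proximal method of this kind, $\signProx$, and proved an $O(1/\sqrt{T})$ rate for nonconvex objectives. We give a simpler proof of their theorem. Under their assumptions, the gradient is a positive diagonal rescaling of the gradient mapping. Signs are unaffected by such a rescaling, so $\signProx$ is exactly $\signSGD$ with an unbiased gradient estimate, and the rate follows in a few lines. The resulting bound holds for every step size, controls the gradient as well as the gradient mapping, and is at most half of the original bound at the original parameters.
\end{abstract}

\section{Introduction}

Many estimation tasks in signal processing and machine learning amount to minimizing a composite objective
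\[
f(\xbm) = d(\xbm) + r(\xbm), \qquad \xbm \in \R^n,
\]
in which $d$ is a smooth, possibly nonconvex, loss and $r$ is a convex regularizer. When the work is shared among machines, transmitting full-precision updates can dominate the running time. The $\signSGD$ method, analyzed by Bernstein \emph{et al.}~\cite{Bernstein2018}, avoids this cost with the step
\begin{equation}
\label{Eq:signSGD}
\xbm^+ = \xbm - \gamma\,\sgn(\gbm), \quad\text{where}\quad \E[\gbm] = \nabla f(\xbm).
\end{equation}
Later work treated sign methods as steepest descent in the $\ell_\infty$-norm~\cite{Balles2020}. In this view, a short dual-norm inequality can replace the estimate of sign-error probabilities~\cite[Lemma~3.1]{Naganuma2026}.

Xu and Kamilov~\cite{Xu2018} proposed $\signProx$, which takes the sign of a stochastic proximal-gradient step instead. They observed that $\signSGD$ is recovered by applying it to linearized functions, and their main result~\cite[Theorem~2]{Xu2018} extends the rate of~\cite{Bernstein2018} to the proximal setting. Their proof must deal with a mismatch: the update direction involves $\nabla d$ at the current point, but $\nabla r$ at the proximal point. It expands $d$ and $r$ separately, estimates the resulting cross term, and uses a small step size to absorb that term into the decrease of $f$. We are not aware of another proof of this theorem.

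This note shows that the mismatch does not have to be estimated. It only multiplies each coordinate by a positive number, which the sign discards. Hence, $\signProx$ is itself an instance of~\eqref{Eq:signSGD}. This reduction is our contribution. What remains is the known analysis of $\signSGD$~\cite{Bernstein2018, Naganuma2026}, which we include in full.

\section{Main results}

We recall the setting of~\cite{Xu2018}, and then state the reduction and the rate that it implies.

\subsection{The one-bit proximal iteration}

Fix a step size $\gamma > 0$, closed proper convex functions $r_1, \dots, r_K$, and a probability vector $\thetabm \in \R^K$. For any closed proper convex $h$, the point $\prox_{\gamma h}(\ybm)$ is the minimizer of $\frac{1}{2}\|\cdot - \ybm\|_2^2 + \gamma h$; equivalently, $\prox_{\gamma h} = (\Isf + \gamma \partial h)^{-1}$. As in~\cite{Xu2018}, the regularizer $r$ is the \emph{proximal average} of the $r_k$~\cite{Bauschke2008}, a closed proper convex function satisfying
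\begin{equation}
\label{Eq:Average}
\prox_{\gamma r} = \sum_{k=1}^K \theta_k\, \prox_{\gamma r_k}.
\end{equation}
The component and full proximal-gradient steps are
\[
\Psf_k(\xbm) \defn \prox_{\gamma r_k}(\xbm - \gamma\nabla d(\xbm)),
\qquad
\Psf(\xbm) \defn \sum_{k=1}^K \theta_k \Psf_k(\xbm) = \prox_{\gamma r}(\xbm - \gamma\nabla d(\xbm)).
\]

\begin{definition}
The \emph{gradient mapping} and its \emph{mini-batch estimate} are
\[
\Gsf(\xbm) \defn \frac{\xbm - \Psf(\xbm)}{\gamma},
\qquad
\Gsfhat(\xbm) \defn \frac{1}{B}\sum_{b=1}^B \frac{\xbm - \Psf_{k_b}(\xbm)}{\gamma},
\]
where $k_1, \dots, k_B$ are independent draws from $\thetabm$. In particular, $\E[\Gsfhat(\xbm)] = \Gsf(\xbm)$.
\end{definition}

\noindent
Starting from $\xbm^0 \in \R^n$ and drawing a fresh mini-batch each time, $\signProx$ iterates
\[
\xbm^t \leftarrow \xbm^{t-1} - \gamma\,\sgn(\Gsfhat(\xbm^{t-1})).
\]
The sign acts on each coordinate, and $\sgn(0)$ may be any fixed number in $[-1,1]$.

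\subsection{Theoretical analysis}

Our hypotheses are those of~\cite[Assumption~2]{Xu2018}.

\begin{assumption}
\label{As:Main}
There are a nonnegative vector $\Lbm$ and a positive vector $\sigmabm$ in $\R^n$ such that, for all $\xbm, \ybm \in \R^n$ and all coordinates $i$:
\begin{enumerate}[label=(\alph*)]
\item $f = d + r$ attains a finite minimum $f^\ast$;
\item $d$ is differentiable, and $|\nabla d(\xbm)_i - \nabla d(\ybm)_i| \leq L_i|x_i - y_i|$;
\item each $r_k$ is convex and differentiable, and $|\nabla r_k(\xbm)_i - \nabla r_k(\ybm)_i| \leq L_i|x_i - y_i|$;
\item $\E_{k \sim \thetabm}[(\Psf_k(\xbm)_i - \Psf(\xbm)_i)^2] \leq \gamma^2\sigma_i^2$.
\end{enumerate}
\end{assumption}

\noindent
Setting $x_i = y_i$ in (c) shows that $\nabla r_k(\xbm)_i$ depends on $x_i$ alone. Separability is therefore already part of the original hypotheses, and it yields the following identity.

\begin{theorem}
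\label{Thm:Scaling}
Under Assumption~\ref{As:Main}, $r$ is differentiable and also satisfies the inequality in (c). Moreover, for each $\xbm$ there is a diagonal matrix $\Dbm(\xbm)$ such that
\[
\nabla f(\xbm) = \Dbm(\xbm)\Gsf(\xbm)
\quad\text{and}\quad
1 \leq \Dbm(\xbm)_{ii} \leq 1 + \gamma L_i.
\]
\end{theorem}

\noindent
See Section~\ref{Sec:Proof1} for the proof. Since $\Dbm(\xbm)$ does not depend on the mini-batch, the vector $\gbm = \Dbm(\xbm)\Gsfhat(\xbm)$ is an unbiased estimate of $\nabla f(\xbm)$. It also has the same signs as $\Gsfhat(\xbm)$, so the $\signProx$ step is~\eqref{Eq:signSGD}. The first assertion of the theorem is used without proof in~\cite{Xu2018}. It is a coordinatewise form of the known fact that proximal averages inherit smoothness~\cite{Bartz2015}, and we prove it directly.

\begin{theorem}
\label{Thm:Rate}
Under Assumption~\ref{As:Main}, for any $\gamma > 0$ and any integers $B, T \geq 1$, the iterates of $\signProx$ satisfy
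\begin{equation}
\label{Eq:Rate}
\E\left[\frac{1}{T}\sum_{t=1}^T \|\Gsf(\xbm^{t-1})\|_1\right]
\leq \E\left[\frac{1}{T}\sum_{t=1}^T \|\nabla f(\xbm^{t-1})\|_1\right]
\leq \frac{f(\xbm^0) - f^\ast}{\gamma T} + \gamma\|\Lbm\|_1 + (1 + \gamma\|\Lbm\|_\infty)\frac{\|\sigmabm\|_1}{\sqrt{B}}.
\end{equation}
For $\gamma = 1/(2\|\Lbm\|_1\sqrt{T})$ and $B = T$, the right-hand side is at most
\begin{equation}
\label{Eq:Tuned}
\frac{1}{\sqrt{T}}\left[2\|\Lbm\|_1(f(\xbm^0) - f^\ast) + \frac{3}{2}\|\sigmabm\|_1 + \frac{1}{2}\right].
\end{equation}
\end{theorem}

\noindent
See Section~\ref{Sec:Proof2} for the proof. With the same $\gamma$ and $B$, Theorem~2 of~\cite{Xu2018} bounds the leftmost quantity in~\eqref{Eq:Rate} by
\[
\frac{4}{\sqrt{T}}\left[\|\Lbm\|_1(f(\xbm^0) - f^\ast) + \|\sigmabm\|_1 + 1\right].
\]
This is at least twice~\eqref{Eq:Tuned}, so that theorem follows at full strength.

\section{Analytical illustration}

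The rescaling can be seen explicitly for the quadratics $r_k(\xbm) = \frac{1}{2}\sum_i L_i(x_i - c_{ki})^2$ with arbitrary centers $c_{ki}$. Here $\prox_{\gamma r_k}(\ybm)_i = (y_i + \gamma L_i c_{ki})/(1 + \gamma L_i)$, and therefore
\[
\frac{x_i - \Psf_k(\xbm)_i}{\gamma} = \frac{\nabla d(\xbm)_i + \nabla r_k(\xbm)_i}{1 + \gamma L_i}.
\]
One can take $\Dbm(\xbm)_{ii} = 1 + \gamma L_i$, which makes $\gbm$ the ordinary mini-batch gradient. For general $r_k$, the matrix $\Dbm(\xbm)$ varies with $\xbm$, and $\gbm$ is a different unbiased estimate that the algorithm never needs to compute.

\section{Conclusion}

Under the coordinatewise assumptions of~\cite{Xu2018}, $\signProx$ is $\signSGD$ applied to $f$ with a rescaled, unbiased estimate of the gradient. This observation removes the cross term and the step-size restriction from the convergence proof and improves its constants. The exact reduction relies on the separability contained in those assumptions, and we do not claim it for regularizers that couple coordinates.

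\section{Appendix}

\subsection{Proof of Theorem~\ref{Thm:Scaling}}
\label{Sec:Proof1}

Say that $\Hsf: \R^n \to \R^n$ \emph{has slopes in} $[a_i, b_i]$ if $\Hsf(\xbm)_i = h_i(x_i)$ for each $i$, where all difference quotients of $h_i$ lie in $[a_i, b_i]$. Convex combinations preserve this property. If every $a_i > 0$, then each $h_i$ is an increasing bijection of $\R$, and $\Hsf^{-1}$ has slopes in $[1/b_i, 1/a_i]$.

By Assumption~\ref{As:Main}(c), each $\nabla r_k$ has slopes in $[0, L_i]$, the lower bound coming from convexity. Rewrite~\eqref{Eq:Average} as
\[
\Isf + \gamma\partial r = \Big(\sum_{k=1}^K \theta_k (\Isf + \gamma\nabla r_k)^{-1}\Big)^{-1}.
\]
The sum has slopes in $[1/(1 + \gamma L_i), 1]$, so its inverse has slopes in $[1, 1 + \gamma L_i]$. Thus $\partial r$ is single-valued on all of $\R^n$, with slopes in $[0, L_i]$. A convex function is differentiable wherever it has a unique subgradient~\cite[Theorem~25.1]{Rockafellar1970}, which gives the first assertion.

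The optimality condition for $\Psf(\xbm) = \xbm - \gamma\Gsf(\xbm)$ is $\Gsf(\xbm) = \nabla d(\xbm) + \nabla r(\Psf(\xbm))$. Hence, for some slope $\lambda_i \in [0, L_i]$,
\[
\nabla f(\xbm)_i - \Gsf(\xbm)_i = \nabla r(\xbm)_i - \nabla r(\xbm - \gamma\Gsf(\xbm))_i = \gamma\lambda_i\,\Gsf(\xbm)_i.
\]
Take $\Dbm(\xbm)_{ii} = 1 + \gamma\lambda_i$. \qed

\subsection{Proof of Theorem~\ref{Thm:Rate}}
\label{Sec:Proof2}

The first inequality in~\eqref{Eq:Rate} holds because $\Dbm(\xbm)_{ii} \geq 1$. For the second, condition on the current iterate $\xbm$ and put $\gbm = \Dbm(\xbm)\Gsfhat(\xbm)$ and $\sbm = \sgn(\gbm)$. By Theorem~\ref{Thm:Scaling}, we have $\E[\gbm] = \nabla f(\xbm)$, and the next iterate is $\xbm^+ = \xbm - \gamma\sbm$.

By Assumption~\ref{As:Main}(d) and independence, $g_i$ has standard deviation at most $(1 + \gamma L_i)\sigma_i/\sqrt{B}$. Consequently, $\E\|\gbm - \nabla f(\xbm)\|_1 \leq \varepsilon$, where $\varepsilon$ is the last term of~\eqref{Eq:Rate}. Using $\gbm^\Tsf\sbm = \|\gbm\|_1$ and $\|\sbm\|_\infty \leq 1$, and then Jensen's inequality, we get
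\[
\E[\nabla f(\xbm)^\Tsf\sbm] \geq \E\|\gbm\|_1 - \E\|\gbm - \nabla f(\xbm)\|_1 \geq \|\nabla f(\xbm)\|_1 - \varepsilon.
\]
Assumption~\ref{As:Main}(b) and Theorem~\ref{Thm:Scaling} give $\|\nabla f(\xbm - \tau\sbm) - \nabla f(\xbm)\|_1 \leq 2\tau\|\Lbm\|_1$ for $\tau \geq 0$. Therefore
\[
\E[f(\xbm) - f(\xbm^+)] = \E\int_0^\gamma \nabla f(\xbm - \tau\sbm)^\Tsf\sbm \,\mathrm{d}\tau
\geq \gamma\big(\|\nabla f(\xbm)\|_1 - \varepsilon\big) - \gamma^2\|\Lbm\|_1.
\]
Take total expectations and sum over the $T$ iterations. The left side telescopes to at most $f(\xbm^0) - f^\ast$, and division by $\gamma T$ gives~\eqref{Eq:Rate}. Substituting $\gamma = 1/(2\|\Lbm\|_1\sqrt{T})$ and $B = T$, for which $\gamma\|\Lbm\|_\infty \leq 1/2$, gives~\eqref{Eq:Tuned}. \qed

\end{document}
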